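# Spurious Edges in Time-Delay Embedding: Which Delays Give the Conditional Independence Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the conditional independence graph (CIG) of a stationary Gaussian time series is related to the graphs of its time-delay embeddings. The graph at delay $d$ is read from the precision matrix of $d+1$ consecutive observations, and it has been proposed as a substitute for the CIG when $d$ is large. We determine which sequences of such graphs can occur. On a given set of $k$ nodes, the only restriction is that each edge of the CIG is eventually present. Spurious edges may come and go in any prescribed manner, even when correlations decay geometrically. A series with $2k$ components suffices for this, and $2k-1$ may be necessary. For every CIG we also find all possible sets of delays at which the embedding returns it. Unless the CIG is a disjoint union of cliques, every set is possible. For autoregressive moving average (ARMA) series, the one further restriction on the sequence is eventual periodicity. Finally, deciding whether a given ARMA model has any correct delay is NP-hard and is equivalent to the Skolem problem on zeros of linear recurrences, already for moving averages of order two.

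## I. Introduction

A graphical model for a multivariate time series records which components interact directly. Let $\{x(t)\}$ be a stationary $p$-dimensional Gaussian series with power spectral density (PSD) $S(f)$. Its conditional independence graph (CIG) $G$ omits the edge $\{i,j\}$ iff the entire series $x_i$ and $x_j$ are independent given all other components. Equivalently, $[S^{-1}(f)]_{ij}\equiv0$ [2].

Tugnait [1] proposed to learn $G$ in the time domain. One attaches the vector $(x_i(t),\dots,x_i(t-d))$ to node $i$ and estimates the resulting multi-attribute graph [3]. We denote this graph by $G_d$ and call it the *delay graph*. It is used in [1] in place of $G$, and the question of how large $d$ must be is left open.

In this paper we ask the question that precedes it: *what can the sequence $G_0,G_1,G_2,\dots$ look like, and at which delays can it equal $G$?* We call a delay $d$ *correct* if $G_d=G$, and we call an edge of $G_d$ *spurious* if it is not in $G$.

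### A. Related Work

The estimation theorems of [1] take $G_d$ as their target. The link with $G$ rests on [1, Remark 2], which asserts that the precision blocks are nested in $d$ and that a non-edge of $G$ is a non-edge at every delay. The covariance matrices are nested, but their inverses need not be. Sec. V-A gives a three-node counterexample to the assertion about non-edges. The estimation theorems do not use that remark.

It is classical that the inverse of a finite block Toeplitz matrix differs from a Toeplitz matrix by boundary terms [4]. Inoue [5] gives explicit formulas for this inverse, and our Lemma 1 is a direct consequence of his Theorem 3.1. Basu and Subba Rao [6] avoid the boundary by using doubly infinite covariance operators. Gerhardus et al. [7] project a causal time series graph onto a finite window by purely graphical methods. None of these works determines the possible zero patterns of the precision blocks as the window grows, and we know of no earlier result that does.

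Our tools are the parametrization of a series by its partial autocorrelations [8], [9], the exponential-sum form of rational Toeplitz determinants [10], [11], and the Skolem–Mahler–Lech theorem [12]. Lemma 5 uses a kernel decomposition and a realization argument of the kind introduced by Agler [13].

### B. Our Contributions

We give four characterizations.

- Theorem 1 describes all ways in which the CIG and the delay graphs can jointly appear on a set of nodes.
- Theorem 2 describes, for every graph $G$, all possible sets of correct delays.
- Theorem 3 describes which of the sequences in Theorem 1 arise from ARMA series.
- Theorem 4 shows that the sets of correct delays of ARMA models are the zero sets of linear recurrences, with algorithms for passing in both directions.

Thus the existence of a correct delay is decidable iff the Skolem problem is. To our knowledge the decidability of that problem is open; see [14].

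### C. Notation

We write $[p]=\{1,\dots,p\}$, $\mathbb N=\{0,1,\dots\}$, $\iota=\sqrt{-1}$ and $z=e^{-\iota2\pi f}$. The lag operator is $L$, the $i$th unit vector is $\delta_i$, and $\|\cdot\|$ is the operator norm. The superscript $H$ denotes the conjugate transpose. A *white* series is i.i.d. zero-mean Gaussian, with identity covariance unless stated otherwise. Graphs on a common node set are identified with their edge sets.

### D. Outline

The graphs are defined in Sec. II, and the basic constructions are given in Sec. III. Theorems 1–4 are stated in Sec. IV and illustrated in Sec. V. Their proofs occupy the two appendices.

## II. Graphical Models

### A. Time Series Graph

Throughout, a *series* is a real, zero-mean, stationary Gaussian process whose PSD satisfies $S(f)\succeq\beta I$ for some $\beta>0$. This covers the short-memory ARMA and long-memory ARFIMA models of [1]. Put $\Theta=S^{-1}$. Then $\{i,j\}\notin G$ iff $\Theta_{ij}=0$ almost everywhere.

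A series is *regular* if $S$ is analytic in $z$ near the unit circle. Its autocovariances and Wold coefficients then decay geometrically, so it satisfies assumptions (A1) and (A3) of [1]. A regular series is *ARMA* if $S$ is rational in $z$.

### B. Delay Graphs

For an interval $W$ of $d+1$ integers, let $x_W$ stack the vectors $x(t)$, $t\in W$, in increasing time order. We take $W=\{0,\dots,d\}$ unless stated otherwise. Let $\Omega_d=\operatorname{Cov}(x_W)^{-1}$, and let $\Omega_d^{(ij)}$ be its submatrix with rows from node $i$ and columns from node $j$. Then
$$\{i,j\}\notin G_d\iff\Omega_d^{(ij)}=0 .$$
Equivalently, the windows of $x_i$ and $x_j$ are independent given the windows of all other nodes.

*Lemma 1.* Each edge of $G$ belongs to $G_d$ for all large $d$. $\bullet$

*Proof.* Let $\xi$ be the result of filtering $x$ by $\Theta$. Its PSD is $\Theta$, and its cross-spectrum with $x$ is $I$. Hence $\mathbb E\{\xi_W\mid x_W\}=\Omega_dx_W$, and
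$$\operatorname{Cov}(\xi_W)-\Omega_d=\operatorname{Cov}(\xi_W\mid x_W).\tag{1}$$
If $\{i,j\}\in G$, then $\mathbb E\{\xi_i(s)\xi_j(t)\}\ne0$ for some $s,t$. The conditional variances of $\xi_i(s)$ and $\xi_j(t)$ given $x_W$ decrease to zero as $W\uparrow\mathbb Z$. So for some $W$ containing $s$ and $t$,
$$\operatorname{Var}(\xi_i(s)\mid x_W)\operatorname{Var}(\xi_j(t)\mid x_W)<\big(\mathbb E\{\xi_i(s)\xi_j(t)\}\big)^2.\tag{2}$$
This persists for all larger intervals. By (1) and the Cauchy–Schwarz inequality, the corresponding entry of $\Omega_d$ is nonzero. $\blacksquare$

## III. Building Blocks

### A. Partial Autocorrelations

For a vector series $u$, let $U_m$ and $V_m$ be the conditional covariances of $u(m)$ and $u(-1)$, respectively, given $u(0),\dots,u(m-1)$. Write their conditional cross-covariance as $U_m^{1/2}\alpha_{m+1}V_m^{1/2}$. By [8], [9], every choice of $U_0=V_0\succ0$ and of real matrices with $\|\alpha_m\|<1$ is attained by a stationary autocovariance sequence, and
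$$U_{m+1}=U_m^{1/2}(I-\alpha_{m+1}\alpha_{m+1}^\top)U_m^{1/2},\qquad V_{m+1}=V_m^{1/2}(I-\alpha_{m+1}^\top\alpha_{m+1})V_m^{1/2}.\tag{3}$$
We include a proof of the following standard fact.

*Lemma 2.* If $\|\alpha_m\|=O(\rho^m)$ with $0<\rho<1$, then $u$ is a regular series. $\bullet$

*Proof.* By (3), $U_m$ and $V_m$ stay between two positive multiples of $I$. The forward and backward prediction error filters satisfy $a_0=b_0=I$ and
$$a_{m+1}=a_m-z\kappa_mb_m,\qquad b_{m+1}=zb_m-\kappa_m'a_m ,$$
where $\kappa_m=U_m^{1/2}\alpha_{m+1}V_m^{-1/2}$ and $\kappa'_m=V_m^{1/2}\alpha_{m+1}^\top U_m^{-1/2}$ are $O(\rho^m)$. By [8], $a_m(z)$ is invertible for $|z|\le1$. Also, on $|z|=1$, the matrix $a_m^{-1}U_ma_m^{-H}=b_m^{-1}V_mb_m^{-H}$ is a PSD that matches the autocovariances of $u$ up to lag $m$.

Fix $1<r<1/\rho$. On $|z|\le r$, each step multiplies $\max(\|a_m\|,r^{-m}\|b_m\|)$ by at most $1+O((r\rho)^m)$. This quantity is therefore bounded, and $a_m$ converges uniformly there to an analytic limit $a$.

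Next, $b_ma_m^{-1}$ is bounded uniformly in $m$ on the unit circle, hence on the unit disc. Since $a_{m+1}=(I-z\kappa_mb_ma_m^{-1})a_m$, the inverses $a_m^{-1}$ are uniformly bounded on the disc. Thus $a$ is invertible there, and $u$ has PSD $a^{-1}(\lim U_m)a^{-H}$. $\blacksquare$

### B. Attaching Nodes

*Lemma 3.* (a) Let $y(t)=F(L)u(t)+w(t)$, where $F$ is a matrix Laurent polynomial and $w$ is white with covariance $K^{-1}$, independent of $u$. Let $Mu_W$ and $C$ be the conditional mean and covariance of $y_W$ given $u_W$. For the series $(y,u)$,
$$\Theta_{yy}=K,\quad\Theta_{yu}=-KF(z),\quad[\Omega_d]_{yy}=C^{-1},\quad[\Omega_d]_{yu}=-C^{-1}M .$$
In particular, if $y(t)=Fu(t-1)+w(t)$, then
$$[\Omega_d]_{yy}=\operatorname{diag}\big((K^{-1}+FV_{d+1}F^\top)^{-1},K,\dots,K\big).\tag{4}$$

(b) Let $x$ and $v$ be independent series and $B$ a constant matrix. For the series $(x,v+Bx)$,
$$\Theta_{xx}=\Theta^x+B^\top\Theta^vB,\qquad[\Omega_d]_{xx}=\Omega_d^x+(I\otimes B)^\top\Omega_d^v(I\otimes B),\tag{5}$$
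where superscripts refer to the separate series. The rows of the new nodes are $(-\Theta^vB,\ \Theta^v)$ and $(-\Omega^v_d(I\otimes B),\ \Omega^v_d)$, respectively.

Both operations preserve regularity and the ARMA property. $\bullet$

*Proof.* Each new series is a unit block-triangular transform of two independent series. This gives the last assertion, and the formulas follow by block inversion. For (4), note that $u(t-1)$ belongs to $u_W$ for every $t\in W$ except $t=0$. $\blacksquare$

## IV. Theoretical Analysis

Let $H,H_0,H_1,\dots$ be graphs on $[k]$. We say that a series of dimension $p\ge k$ *realizes* them if its graphs $G,G_0,G_1,\dots$ induce exactly these graphs on $[k]$. Theorems 1 and 2 are proved in Appendix A.

*Theorem 1 (Realizable Sequences).* The graphs $H,H_0,H_1,\dots$ are realizable iff $H\subseteq H_d$ for all large $d$. In that case a regular series with $p=4k$ realizes them. If $H\subseteq H_d$ for every $d$, then $p=2k$ suffices, and some sequences of this kind require $p\ge2k-1$. $\bullet$

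*Remark 1.* It is suggested in [1] that one increase $d$ until the graph stops changing. By Theorem 1, the graphs on $[k]$ may be constant for any length of time and then change arbitrarily, and they need not converge. Even the whole sequence $(H_d)$ gives only an upper bound on $H$. $\Box$

The next result concerns the entire graph and uses no auxiliary nodes.

*Theorem 2 (Correct Delays).* Let $G$ be a graph on $[p]$ and let $\mathcal D\subseteq\mathbb N$. There is a $p$-dimensional series with CIG $G$ whose set of correct delays is $\mathcal D$ iff one of the following holds:

- (i) $G$ has no edges, and $\mathcal D=\mathbb N$;
- (ii) the largest component of $G$ has two nodes, and $\mathcal D=\{d_0,d_0+1,\dots\}$ for some $d_0$;
- (iii) all components of $G$ are complete, the largest has at least three nodes, and $\mathbb N\setminus\mathcal D$ is finite;
- (iv) some component of $G$ is not complete, with no condition on $\mathcal D$.

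In each case the series can be taken to be regular. $\bullet$

We now turn to finitely parametrized models. Theorems 3 and 4 are proved in Appendix B.

*Theorem 3 (ARMA Series).* The graphs $H,H_0,H_1,\dots$ are realized by an ARMA series iff $H\subseteq H_d$ for all large $d$ and the sequence $(H_d)$ is eventually periodic. $\bullet$

A *linear recurrence sequence* (LRS) is a sequence $\ell_d=c^\top A^db$, where $A$ is a square matrix, possibly singular. It is *rational* if $A,b,c$ have rational entries. The *Skolem problem* asks whether a given rational LRS has a zero term.

A *rational ARMA model* is an equation $\mathcal A(L)x=\mathcal B(L)e$ that generates an ARMA series. Here $e$ is white with rational covariance, the matrix polynomials have rational coefficients, and $\det\mathcal A(z)\neq0$ for $|z|\le1$. It is an MA(2) model if $\mathcal A=I$ and $\deg\mathcal B\le2$.

*Theorem 4 (Existence of a Correct Delay).*

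- (a) From a rational ARMA model one can compute a rational LRS whose zeros are exactly the correct delays.
- (b) From a rational LRS one can compute a rational MA(2) model whose correct delays are exactly its zeros.
- (c) Deciding whether a rational MA(2) model has a correct delay is NP-hard. $\bullet$

*Remark 2.* The model in (b) is exponentially large, so the equivalence with the Skolem problem concerns decidability and not running time. Part (c) has a separate proof. All four theorems concern exact zeros of population matrices, which is how $G_d$ is defined in [1]. In our constructions the entries that come and go are small for large $d$. Spurious entries need not be small in general, as the first example below shows. $\Box$

## V. Examples

### A. A Spurious Edge That Does Not Fade

Let $u,w_1,w_2$ be independent scalar white series, and put $x_i(t)=u(t-1)+w_i(t)$ for $i=1,2$. The CIG of $(x_1,x_2,u)$ is a path with center $u$. By (4), $\Omega_d^{(12)}$ has the single nonzero entry $-1/3$, for every $d$.

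This behavior is typical. Fix a graph $G$ as in Theorem 2(iv). Consider the convex open set of parameters for which $\Theta=\Theta_0+\Theta_1z+\Theta_1^\top z^{-1}$ is positive definite, with entries constrained to vanish on the non-edges of $G$. It contains the example above, placed on an induced path, with all other nodes white and independent. The entries of $\Omega_d$ are real analytic on this set, so for each $d$ the spurious entry vanishes only on a null set. Hence almost every such model has no correct delay.

### B. A Rotating Moving Average

Let $O$ be an orthogonal matrix, let $e,w_1,w_2$ be independent and white, and put
$$u(t)=e(t)+\tfrac12Oe(t-1),\quad x_1(t)=a^\top u(t-1)+w_1(t),\quad x_2(t)=b^\top u(t+1)+w_2(t).$$
By Lemma 3(a), $\{1,2\}\notin G$. The components of $O^{-t}u(t)$ are independent scalar MA(1) series with coefficient $\theta=1/2$. Their partial autocorrelations $-(-\theta)^m(1-\theta^2)/(1-\theta^{2m+2})$ never vanish. So $\operatorname{Cov}(u(d+1),u(-1)\mid u_W)$ is a nonzero multiple of $O^{d+2}$, and
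$$\{1,2\}\in G_d\iff b^\top O^{d+2}a\neq0 .$$
For a plane rotation by $\varphi$, we can choose $a,b$ to make this quantity $\sin((d-d_0)\varphi)$. If $\varphi=\pi/2$, the edge appears at every other delay. If $\varphi/\pi$ is irrational, it is absent only at $d_0$, which can be arbitrarily large for a fixed dimension and model order.

## VI. Conclusion

We characterized the sequences of graphs produced by time-delay embedding, for general series and for ARMA series, and the possible sets of correct delays. Increasing the delay eventually reveals every true edge, but it need not remove any spurious one. Even for a known moving average model, finding out whether some delay is correct is equivalent to the Skolem problem. By (1), the entries of $\Omega_d$ near the middle of the window do converge to the Fourier coefficients of $S^{-1}$. These entries, rather than the zero pattern of whole blocks, are the ones that identify the CIG in the limit.

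## Appendix A. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Necessity is Lemma 1.

*Construction when $H\subseteq H_d$ for all $d$.* Let $N$ and $N_d$ be the adjacency matrices of $H$ and $H_d$ divided by $k$, so their norms are less than one. Put
$$K=3I+N,\qquad P_d=(1-2^{-d-1})I+2^{-d-3}N_d .$$
Then $K\succeq2I$, $\frac38I\preceq P_d\preceq I$ and $P_{d+1}-P_d\succeq2^{-d-4}I$. The matrices
$$V_{d+1}=P_d^{-1}-K^{-1},\qquad V_0=V_1,$$
therefore decrease, are at least $\frac12I$, and converge geometrically. Define
$$\alpha_{m+1}=\big(I-V_m^{-1/2}V_{m+1}V_m^{-1/2}\big)^{1/2}.$$
These are strict contractions with geometric decay. By (3) and Lemma 2, some regular $k$-dimensional series $u$ has the prescribed $V_m$.

Let $y(t)=u(t-1)+w(t)$, with $w$ as in Lemma 3(a). Then $\Theta_{yy}=K$ and $[\Omega_d]_{yy}=\operatorname{diag}(P_d,K,\dots,K)$. So $(y,u)$ realizes the given graphs.

*Construction in general.* Choose $q\ge1$ with $H\subseteq H_d$ for $d\ge q$. Apply the first construction with $K=3I$. It produces the graphs $H_d$ and an empty CIG on $[k]$. To add the edges of $H$, take the symmetric orthogonal dilation [15]
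$$O=\begin{pmatrix}N&(I-N^2)^{1/2}\\(I-N^2)^{1/2}&-N\end{pmatrix}$$
and an independent series $v(t)=\frac12Ov(t-q)+e(t)$, with $e$ white. Then $\Theta^v=\frac54I-\cos(2\pi qf)O$. Any $q$ consecutive values of $v$ are independent with covariance $\frac43I$, so
$$v_W^\top\Omega_d^vv_W=\tfrac34\sum_{t\in W,\,t<q}\|v(t)\|^2+\sum_{t\in W,\,t\ge q}\|v(t)-\tfrac12Ov(t-q)\|^2 .$$
Thus the equal-time blocks of $\Omega_d^v$ are multiples of $I$, the blocks at lag $q$ equal $-\frac12O$, and the others vanish.

Add $y$ to the first $k$ coordinates of $v$ and adjoin the resulting $2k$ nodes. By (5), on $[k]$ this adds exactly the edges of $H$ to the CIG and to $G_d$ for $d\ge q$. Nothing cancels, because the earlier entries occur only at equal times.

*Lower bound.* Let $H$ be empty and, for some $d$, let $H_d$ be a star with $k-1$ leaves and $H_{d+1}$ be empty. Write a realizing series as $(y,u)$, with $y$ its first $k$ components. Put
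$$C=\operatorname{Cov}(y_W\mid u_W),\qquad C'=\operatorname{Cov}(y_W\mid u_W,u(d+1)).$$
Since $H_{d+1}$ is empty, $C'$ is block diagonal by nodes. Also $C-C'\succeq0$ has rank at most $p-k$. Hence $C'^{-1}-C^{-1}=FF^\top$ for a matrix $F$ with $p-k$ columns.

Let $F_i$ consist of the rows of node $i$. Then $\Omega_d^{(ij)}=-F_iF_j^\top$ for $i\ne j$. The row spaces belonging to the $k-1$ leaves are nonzero and mutually orthogonal, so $p-k\ge k-1$. $\blacksquare$

*Proof of Theorem 2.* Different components of $G$ are independent. If all of them are complete, then $G_d\subseteq G$, and Lemma 1 shows that all large delays are correct. On a two-node component, the edge is present iff the two windows are dependent, and this property is monotone in $d$. This proves necessity.

A white series realizes (i). For (ii), use $x_j(t)=x_i(t-d_0)+w(t)$, with $x_i$ and $w$ white, independently on each edge.

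*Case (iv).* The graph contains nonadjacent nodes $i,j$ with a common neighbor $o$. Let $u=x_o$ be a scalar series with unit variance, $\alpha_1=0$, and, for $d\ge1$,
$$\alpha_{d+2}=\begin{cases}0,&d\in\mathcal D,\\2^{-d},&d\notin\mathcal D.\end{cases}$$
We choose $\alpha_2$ below. Let $K\succ0$ have off-diagonal support exactly $G$ with $o$ deleted. Define the other nodes by
$$y(t)=K^{-1}\eta(t)+w(t),\qquad\eta(t)=\delta_iu(t-1)+\delta_ju(t+1)+s\,u(t),$$
with $w$ as in Lemma 3(a). For $a\ne i,j$, set $s_a=1$ if $a$ is adjacent to $o$ and $s_a=0$ otherwise. We also choose $s_i,s_j$ below. By Lemmas 2 and 3(a), the series is regular and its CIG is $G$.

Only the entries $(i,0)$ and $(j,d)$ of $\eta_W$ are not determined by $u_W$. Let $E$ be the matrix of the two corresponding unit columns. The conditional covariance of these entries is
$$X_d=V_{d+1}\begin{pmatrix}1&\alpha_{d+2}\\\alpha_{d+2}&1\end{pmatrix}.$$
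Write $\mathbf K=I\otimes K$ and $\mathbb E\{\eta_W\mid u_W\}=Mu_W$. Then $C=\mathbf K^{-1}+\mathbf K^{-1}EX_dE^\top\mathbf K^{-1}$. With $\Gamma_d=(X_d^{-1}+E^\top\mathbf K^{-1}E)^{-1}$, Woodbury's identity gives
$$[\Omega_d]_{yy}=\mathbf K-E\Gamma_dE^\top,\qquad[\Omega_d]_{yu}=-(I-E\Gamma_dE^\top\mathbf K^{-1})M .\tag{6}$$

Among the nodes of $y$, only the pair $\{i,j\}$ can differ from $G$. It is an edge iff $\Gamma_d^{-1}$ is not diagonal. For $d\ge1$, the matrix $E^\top\mathbf K^{-1}E$ is diagonal, so this happens iff $d\notin\mathcal D$. For $d=0$, the off-diagonal entry is $[K^{-1}]_{ij}-\alpha_2/(1-\alpha_2^2)$. Choose $\alpha_2\in(-1,1)$ so that it vanishes iff $0\in\mathcal D$.

It remains to check the pairs containing $o$. By (6), all rows of $[\Omega_d]_{yu}$ except $(i,0)$ and $(j,d)$ equal those of $-M$. So $\Omega_d^{(ao)}=-s_aI$ for $a\ne i,j$. For $d\ge1$, the rows $(i,1)$ and $(j,0)$ are nonzero. For $d=0$ we have $M=s$, and the entries in rows $i,j$ are an affine function of $(s_i,s_j)$ with invertible linear part $-\Gamma_0X_0^{-1}$. Choose $s_i,s_j$ to make both nonzero. Now $G_d=G$ for $d\in\mathcal D$, and otherwise $G_d$ is $G$ with the edge $\{i,j\}$ added.

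*Case (iii).* Delete an edge $\{i,j\}$ from a largest component, and call the result $G'$. The preceding construction, applied to $G'$ and $\mathbb N\setminus\mathcal D$, gives a series with CIG $G'$. Its delay graph is $G$ for $d\in\mathcal D$ and $G'$ otherwise.

Let $q\ge1$ exceed all elements of $\mathbb N\setminus\mathcal D$, and replace $S$ by
$$S+\epsilon\,(z^q\delta_i\delta_j^\top+z^{-q}\delta_j\delta_i^\top).$$
The components remain independent, and the graphs with $d<q$ are unchanged. At $\epsilon=0$, the derivative of $\Theta_{ij}$ is $-z^q\Theta_{ii}\Theta_{jj}\ne0$. Thus for small $\epsilon\neq0$ the series is regular with CIG $G$. For $d\ge q$, each block indexed by an edge of $G$ is rational in $\epsilon$ and nonzero at $\epsilon=0$. Avoiding countably many values of $\epsilon$ keeps all these blocks nonzero. $\blacksquare$

## Appendix B. Proofs of Theorems 3 and 4

We use three standard facts about LRSs; see [12], [14].

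- They are closed under sums, products, partial sums, shifts and changes of finitely many terms, with computable bounds on the order of the recurrence.
- An LRS with rational terms and order at most $n$ is a rational LRS, computable from its first $2n$ terms.
- (Skolem–Mahler–Lech.) The zero set of a real LRS is the union of a finite set and finitely many infinite arithmetic progressions.

*Lemma 4.* For an ARMA series and $i\ne j$, there is an LRS $\lambda_d^{ij}\ge0$ that vanishes iff $\{i,j\}\notin G_d$. For a rational model, it is rational and computable. $\bullet$

*Proof.* For $J\subseteq[p]$, let $D_d(J)$ be the covariance determinant of the window of $x_J$, with $D_d(\emptyset)=1$. Put
$$\lambda_d^{ij}=D_d([p]\setminus\{i\})\,D_d([p]\setminus\{j\})-D_d([p])\,D_d([p]\setminus\{i,j\}).$$
By Jacobi's identity for complementary minors,
$$\frac{\lambda_d^{ij}}{D_d([p])^2}=\det\Omega_d^{(ii)}\det\Omega_d^{(jj)}-\det\begin{pmatrix}\Omega_d^{(ii)}&\Omega_d^{(ij)}\\\Omega_d^{(ji)}&\Omega_d^{(jj)}\end{pmatrix}.$$
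By Fischer's inequality this is nonnegative, and it is zero iff $\Omega_d^{(ij)}=0$.

The ARMA series $x_J$ has an innovations representation [16]
$$s(t+1)=As(t)+Be(t),\qquad x_J(t)=Cs(t)+e(t).$$
Here $e$ is white with covariance $U\succ0$, and $s(0)$ is independent of $e(0),e(1),\dots$. The state dimension is at most $p(\deg\mathcal A+\deg\mathcal B)$. With $F=A-BC$,
$$x_J(t)-\sum_{\tau=0}^{t-1}CF^{t-1-\tau}Bx_J(\tau)=e(t)+CF^ts(0).$$
The left side is a unit triangular transform of the window. Therefore
$$D_d(J)=(\det U)^{d+1}\det\Big(I+\operatorname{Cov}(s(0))\sum_{t=0}^d(F^t)^\top C^\top U^{-1}CF^t\Big).$$
The last determinant has fixed size and LRS entries. So $\lambda^{ij}_d$ is an LRS of computably bounded order. For a rational model the autocovariances are rational and computable, and hence so are the terms $\lambda^{ij}_d$. $\blacksquare$

For the converse we need to turn an arbitrary polynomial condition on variances into a zero of a precision matrix. Call a polynomial in $\sigma=(\sigma_1,\dots,\sigma_n)$ *reduced* if it has degree at most one in each variable and does not contain the monomial $\sigma_1\cdots\sigma_n$.

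*Lemma 5.* Given a reduced polynomial $g$ with rational coefficients, one can compute rational matrices $Q\succ0$, $R\succ0$ and rational vectors $b,c$ with the following property. If $Z(\sigma)=\operatorname{diag}(\sigma_1Q,\dots,\sigma_nQ)$, then for all $\sigma\in[0,\infty)^n$,
$$c^\top(R+Z(\sigma))^{-1}b=0\iff g(\sigma)=0 .\quad\bullet$$

*Proof.* Let $h_a(\sigma)=\bigotimes_{a'\ne a}(1,\sigma_{a'})^\top$, and stack $h_1,\dots,h_n$ into $h$. The entries of $h$ span the reduced polynomials. Define
$$Q=\frac12\int_{-1}^1\begin{pmatrix}1&\iota\tau\\-\iota\tau&1\end{pmatrix}^{\otimes(n-1)}d\tau .$$
The integrand is positive definite for $|\tau|<1$, and its odd powers of $\iota\tau$ integrate to zero. So $Q$ is rational, symmetric and positive definite.

Write $\prod_a(\sigma_a+\iota)=\phi(\sigma)+\iota\psi(\sigma)$ with real polynomials $\phi,\psi$. Both $\psi$ and $\phi-\sigma_1\cdots\sigma_n$ are reduced. For real $\sigma,\sigma'$, let
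$$\Psi(\tau)=\prod_a\big(1+\sigma_a\sigma_a'+\iota\tau(\sigma_a-\sigma_a')\big),$$
so that $\Psi(1)=\prod_a(\sigma_a-\iota)(\sigma_a'+\iota)$. The identity $\frac1{2\iota}\int_{-1}^1\Psi'(\tau)\,d\tau=\operatorname{Im}\Psi(1)$ reads
$$h(\sigma')^\top\big(Z(\sigma)-Z(\sigma')\big)h(\sigma)=\phi(\sigma)\psi(\sigma')-\psi(\sigma)\phi(\sigma').\tag{7}$$

Let $b$ be the coefficient vector of $\sigma_1\cdots\sigma_n$ in $Z(\sigma)h(\sigma)$. Comparing coefficients of this monomial in (7) gives $b^\top h=\psi$. The entries of $\phi b-Zh$ are reduced, so $\phi b-Zh=R_0h$ for some rational matrix $R_0$. Now (7) becomes
$$h(\sigma')^\top R_0h(\sigma)=h(\sigma)^\top R_0h(\sigma').$$

Let $\Pi$ be the orthogonal projection onto the span of the vectors $h(\sigma)$. It is rational, and we have just shown that $\Pi R_0\Pi$ is symmetric. Hence $R_1=R_0\Pi+\Pi R_0^\top-\Pi R_0\Pi$ is symmetric and $R_1h=R_0h$.

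Choose a rational $r$ so large that $R=R_1+Z(r\mathbf 1)\succ0$. Then
$$(R+Z(\sigma))\,h(\sigma+r\mathbf 1)=\phi(\sigma+r\mathbf 1)\,b .$$
For $\sigma\ge0$ the matrix on the left is invertible, and $h$ has an entry equal to one. So $\phi(\sigma+r\mathbf 1)\ne0$. Translation preserves reduced polynomials, so there is a rational $c$ with $c^\top h(\sigma+r\mathbf 1)=g(\sigma)$. Then $c^\top(R+Z(\sigma))^{-1}b=g(\sigma)/\phi(\sigma+r\mathbf 1)$. $\blacksquare$

*Lemma 6.* Given a rational LRS $\ell_d$, one can compute a rational MA(2) model $v$ and rational vectors $b,c$ with two properties. First, $c^\top\Theta^vb\equiv0$. Second, $(I\otimes c)^\top\Omega_d^v(I\otimes b)$ is a diagonal matrix that vanishes iff $\ell_d=0$. $\bullet$

*Proof.* We first encode $\ell_d$ in a prediction error covariance. Write the sequence $0,0,\ell_0,\ell_1,\dots$ as $c_0^\top A_0^mb_0$, $m\ge0$, and put
$$A=\epsilon\begin{pmatrix}A_0&0\\c_0^\top(A_0-I)&1\end{pmatrix},\qquad\mu=\begin{pmatrix}b_0\\0\end{pmatrix},\qquad\mu'=\begin{pmatrix}0\\1\end{pmatrix},$$
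with rational $\epsilon>0$ such that $\|A\|<1$. By induction, $A^m\mu'=\epsilon^m\mu'$, and the last entry of $A^m\mu$ is $\epsilon^mc_0^\top A_0^mb_0$.

Let $u(t)=e(t)-Ae(t-1)$, where $e$ is white with covariance $\Sigma=(I-A^\top A)^{-1}$. For $-1\le t\le d$, the vector $e(t)$ equals $A^{t+1}e(-1)$ plus a function of $u_W$. Substituting this into the joint density shows that the conditional precision of $e(-1)$ given $u_W$ is
$$T_d=\sum_{m=0}^{d+1}(A^m)^\top\Sigma^{-1}A^m=I-(A^{d+2})^\top A^{d+2}.$$
Since $e(-2)$ is independent of $(e(-1),u_W)$,
$$V_{d+1}=T_d^{-1}+A\Sigma A^\top,\qquad\mu^\top T_d\,\mu'=-\epsilon^{2d+4}\ell_d .\tag{8}$$
For symmetric $X$, define the polynomial
$$g_0(X)=X_{11}\;\mu^\top\operatorname{adj}(X-A\Sigma A^\top)\,\mu' .$$
Then $g_0(0)=0$. By (8), $g_0(V_{d+1})=0$ iff $\ell_d=0$.

By polarization, $g_0(X)=g(\nu_1^\top X\nu_1,\dots,\nu_n^\top X\nu_n)$ for some rational vectors $\nu_a$ and a rational polynomial $g$. We can make $g$ reduced by repeating vectors and adding one unused vector. Take $Q,R,b,c$ from Lemma 5.

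Let $u_1,\dots,u_n$ be independent MA(1) series, each with autocovariances $Q\otimes\operatorname{Cov}(u(\tau),u(0))$. Put
$$y_a(t)=(I\otimes\nu_a^\top)u_a(t-1)+w_a(t),$$
where $w=(w_1,\dots,w_n)$ is independent and white with covariance $R$. Then $v=(y,u_1,\dots,u_n)$ is a rational MA(2) model. By Lemma 3(a),
$$\Theta^v_{yy}=R^{-1},\qquad[\Omega^v_d]_{yy}=\operatorname{diag}\big((R+Z(\sigma))^{-1},R^{-1},\dots,R^{-1}\big),$$
where $\sigma_a=\nu_a^\top V_{d+1}\nu_a$. Since $g(0)=0$, we have $c^\top R^{-1}b=0$. Extend $b,c$ by zeros. Both claims now follow from Lemma 5. $\blacksquare$

*Proof of Theorem 3.* Necessity follows from Lemmas 1 and 4 and the Skolem–Mahler–Lech theorem.

Conversely, for each pair $\{i,j\}$, the indicator of $\{i,j\}\in H_d$ is eventually periodic, so it is a rational LRS. Take $v,b,c$ from Lemma 6, independently for each pair. Start from a white $k$-dimensional $x$ and adjoin the nodes $v+cx_i+bx_j$. By (5), among pairs in $[k]$ this affects only $\{i,j\}$. After all pairs are treated, the CIG on $[k]$ is empty and the delay graphs are $H_d$, with entries only at equal times. Add the edges of $H$ by the autoregression used in the proof of Theorem 1. $\blacksquare$

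*Proof of Theorem 4.* (a) Compute $G$ by inverting the rational matrix $S$. The Fourier coefficients of $\Theta$ can be computed to any precision. So, by (1), a search over $s,t,W$ certifies (2) for each edge in finite time. This yields $d_1$ with $G\subseteq G_d$ for $d\ge d_1$. Put $\ell_d=\sum_{\{i,j\}\notin G}\lambda_d^{ij}$ for $d\ge d_1$. For $d<d_1$, compute $G_d$ and set $\ell_d=0$ if $G_d=G$ and $\ell_d=1$ otherwise. Lemma 4 completes the proof.

(b) Take $v,b,c$ from Lemma 6 and independent white series $x_1,x_2$. By (5), the series $x=(x_1,x_2,v+cx_1+bx_2)$ has $\{1,2\}\notin G$, and $\{1,2\}\notin G_d$ iff $\ell_d=0$.

We now make all other pairs correct. Compute a rational $\kappa>\sup_f\|\Theta(f)\|$, so that also $\kappa>\|\Omega_d\|$ for every $d$. Adjoin the two nodes
$$\sum_{a\ne1}x_a(t)+w'(t),\qquad\sum_{a\ne2}x_a(t)+w''(t),\tag{9}$$
where $w',w''$ are independent and white with variance $1/\kappa$. By Lemma 3(b), the pair $\{1,2\}$ is unaffected. Every other old pair has $\kappa$ or $2\kappa$ added to its entry of $\Theta$ and to the diagonal of its block of $\Omega_d$. It is therefore an edge of $G$ and of every $G_d$. For a pair containing a new node, $\Omega_d^{(ij)}=\Theta_{ij}I$ with $\Theta_{ij}$ constant. So $G_d=G$ iff $\ell_d=0$.

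(c) We use the prime-residue encoding of satisfiability from [17], [18]. Given a 3-CNF formula, assign the first primes to its variables. An integer $m$ makes a variable true iff its prime divides $m$. For each clause take a cycle whose length is the product of its primes, and let $O$ be the permutation matrix that advances all cycles. Let $a$ mark the origin of each cycle, and let $b$ mark the residues that falsify its clause. Then $b^\top O^ma$ counts the falsified clauses. It vanishes for some $m\ge2$ iff the formula is satisfiable.

Put
$$A=\tfrac12\begin{pmatrix}I&0\\0&O\end{pmatrix},\qquad P=\begin{pmatrix}I&\frac12I\\\frac12I&I\end{pmatrix},\qquad\Sigma^{-1}=P-A^\top PA\succeq\tfrac18I .$$
Let $u(t)=e(t)-Ae(t-1)$, with $e$ white of covariance $\Sigma$. As in Lemma 6, $V_{d+1}=T_d^{-1}+A\Sigma A^\top$, where, with $m=d+2$ and $\rho=4^{-m}$,
$$T_d=P-(A^m)^\top PA^m=\begin{pmatrix}(1-\rho)I&\frac12(I-\rho O^m)\\\frac12(I-\rho O^m)^\top&(1-\rho)I\end{pmatrix}.$$
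The same substitution gives $\operatorname{Cov}(u(d+1),e(-1)\mid u_W)=-A^{d+2}T_d^{-1}$. For the reduction it suffices to use the decoupled version of this model, in which $A=\frac12O$ and $\Sigma=I$. There $T_d$ is a positive multiple of $I$. With independent white $w_1,w_2$, define
$$x_1(t)=a^\top e(t)+w_1(t),\qquad x_2(t)=b^\top u(t+1)+w_2(t).$$
In terms of the noise $e(t+1)$, the series $(x_1,x_2,u)$ is a rational MA(2) model of polynomial size.

The whole series $u$ determines $e$, so $\{1,2\}\notin G$. Given $u_W$, the only undetermined terms apart from $w_1,w_2$ are $a^\top A^{t+1}e(-1)$ in $x_1(t)$ and $b^\top u(d+1)$ in $x_2(d)$. To confine the dependence on $e(-1)$ to one time point while keeping order two, we replace the first node by
$$x_1(t)=a^\top u(t-1)+w_1(t)$$
and arrange that $b^\top Oa=0$. This last condition costs nothing: adjoin to $O$ a $2\times2$ rotation by $\pi/2$ and proceed as follows. Use only odd primes in the encoding. Choose the new coordinates of $a,b$ so that they contribute $-n_1\sin(\pi m/2)$ to $b^\top O^ma$, where $n_1$ is the number of clauses falsified by $m=1$. To prevent this term from creating zeros at other odd $m$, adjoin also the rotation by $\varphi=\arccos(3/5)$, the rotation by $\varphi+\pi$, and the scalars $1$ and $-1$. Choose their coordinates to contribute
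$$\tfrac18\big(1-(-1)^m\big)\big(1-\cos((m-1)\varphi)\big).$$
All these data are rational, and $\varphi/\pi$ is irrational. The added terms vanish for even $m$. For odd $m\ge3$ the last term lies in $(0,\frac12]$, while the other terms are integers. For $m=1$ the total is zero. Thus $b^\top Oa=0$, and $b^\top O^ma=0$ for some $m\ge2$ iff some even $m$ satisfies the formula, that is, iff the formula is satisfiable.

The series $(x_1,x_2,u)$ is now that of Sec. V-B with $O$ replaced by $-O$. So $\{1,2\}\notin G$, and $\{1,2\}\notin G_d$ iff $b^\top O^{d+2}a=0$. It remains to write it as a rational MA(2) model. Let $\Pi$ be the rational orthogonal projection onto $b$, and put
$$e'(t)=\Pi e(t+1)+(I-\Pi)e(t).$$
This series is white, and $e(t)=(I-\Pi)e'(t)+\Pi e'(t-1)$. The nodes involve $e(t+1)$ only through $b^\top e(t+1)=b^\top e'(t)$. They involve $e(t-2)$ only through $a^\top Oe(t-2)$, which equals $a^\top Oe'(t-2)$ provided $a^\top Ob=0$, that is, $b^\top O^{-1}a=0$. We therefore carry out the adjustment above at $m=-1$ in place of $m=1$. The integer $-1$ falsifies the same $n_1$ clauses, and the two added terms become
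$$n_1\sin(\pi m/2)\quad\text{and}\quad\tfrac18\big(1-(-1)^m\big)\big(1-\cos((m+1)\varphi)\big).$$
The conclusions for $m\ge2$ are unchanged, and every node is a combination of $e'(t),e'(t-1),e'(t-2),w_1(t),w_2(t)$.

Finally, $\|\Theta\|\le4(1+\|a\|+\|b\|)^2$, so the nodes (9) can be adjoined in polynomial time. The resulting MA(2) model has a correct delay iff the formula is satisfiable. $\blacksquare$
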